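\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\COM}{\mathrm{COM}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bb}{\mathbf{b}}

\title{The Exact Price of Batching in Adaptive Submodular\\ Meta-Learning with Independent Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive submodular meta-learning saves time by committing to $l$ of its $k$ items before it sees the task or any item state. We determine what this commitment costs for monotone submodular utilities of independent items, and we solve the same problem for general nonincreasing batch sizes. With batches $b_1\ge\dots\ge b_T$ of total size $k$, the fraction of the fully adaptive optimum that can be guaranteed is
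\[
1-\prod_{j=1}^{T}\Big(1-\frac1{k-j+1}\Big)^{b_j}\pm o(1).
\]
Batches of equal size $b$ therefore retain $1-(1-1/b)^b$, and a single batch gives the classical ratio $1-1/\ee$. An initial set of $\alpha k$ items retains $1-\alpha+\rho\alpha(1-\ee^{-\alpha})$, where $\rho$ measures the similarity of the tasks, and this is also tight. The hard instances have only $n=O(k)$ items. As a consequence, improving on the non-adaptive ratio $1-1/\ee$ by any constant takes $\Omega(n)$ rounds of observation, even with two states per item and unlimited computation.
\end{abstract}

\section{Introduction}
Submodular meta-learning \citep{adibi} prepares part of a solution from past tasks and completes it when a new task arrives. \citet{tangyuan} introduced an adaptive version in which selecting an item reveals its random state. Their policies select a precomputed set of $l$ items in one batch and then add $k-l$ items one at a time. In viral marketing, for example, the first $l$ customers can be approached together, whereas each later choice must wait for the previous response.

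A large $l$ shortens the wait, but it gives up both personalization and feedback. Tang and Yuan single out the choice of $l$ as an important question and leave it to the decision-maker. Their guarantees compare a policy with the best policy for the \emph{same} $l$, so they do not say how much utility is lost by increasing $l$. For a single task with independent items, the two extremes are understood: $l=0$ loses nothing, and $l=k$ loses a $1/\ee$ fraction in the worst case \citep{an}.

This paper finds the curve between these extremes. We view the two phases as the batch schedule $(l,1,\dots,1)$ and analyze all nonincreasing schedules together. There are three main results, all for monotone submodular utilities of independent items.

$\bullet$ We determine the worst-case ratio between the best policy with a given nonincreasing schedule and the fully adaptive optimum, up to an error that vanishes as $k$ grows. For instance, selecting items in pairs costs a quarter of the optimum in the worst case, and selecting them in triples costs $8/27$.

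$\bullet$ We show that an initial set of size $l=\alpha k$ costs a fraction $(1-\rho)\alpha+\rho\alpha\ee^{-\alpha}$ in the worst case. Here $\rho$ is the fraction of the optimum that a fully adaptive policy can earn without being told the task. Given a tolerable loss, this formula identifies the largest $l$ that is always safe.

$\bullet$ We show that $o(k)$ rounds guarantee asymptotically no more than one round, even if batch sizes are chosen during the run. For fixed $\beta\in(0,1/\ee]$, the ratio $1-1/\ee+\beta$ takes $\Theta(\beta k)$ rounds. The lower bound holds with $O(k)$ items, so it is linear in the size of the ground set as well.

\section{Related Work}
\citet{adibi} and \citet{tangyuan} give approximation algorithms for a fixed $l$. The latter work uses the adaptive submodularity of \citet{gk}. Our utilities are adaptive monotone and adaptive submodular, so our hard instances lie inside that model. Our positive results also use independence.

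The closest earlier result is the theorem of \citet{an} that the adaptivity gap for independent items is $\ee/(\ee-1)$. It is the one-batch case of our formula, and Lemma~\ref{lem:batch} is a scaled form of it. Their tight example consists of unrelated groups of items that can be explored side by side, so it does not force many rounds. \citet{ck} study batches of equal size. \citet{ekm} reach $1-1/\ee-\eps$ in $O(\log n\log k)$ rounds for monotone adaptive submodular utilities with general priors, and \citet{partial} treat non-monotone utilities. These guarantees do not exceed $1-1/\ee$, which one round already achieves under independence. Trade-offs between rounds and quality are known for stochastic submodular cover \citep{aak,ggn} and stochastic knapsack \citep{bt}. To our knowledge, the range between $1-1/\ee$ and $1$ has not been determined before for submodular maximization.

Several of our tools have earlier sources. Running a policy on sampled states is standard in stochastic probing \citep{gns,bsz}. Our labelled tree is related to the tree codes of \citet{schulman} and to their list decoding \citep{be}. Submodular functions with a large family of planted sets were built by \citet{bh} and \citet{dv}. Smoothing a function and absorbing the error in a concave term is an idea from \citet{vondrak}. In our setting the planted sets are the possible runs of a policy. They must share long prefixes, and handling these overlaps is the main difficulty.

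\section{Preliminaries}
We write $[m]=\{1,\dots,m\}$ and $f(a\mid X)=f(X\cup\{a\})-f(X)$. Euler's number is $\ee$.

\subsection{Items and States}
There is a set $E$ of $n\ge k$ items. Item $e$ has a random state $\Phi(e)$ in a finite set $O$. The states are independent and their distributions are known. An \emph{outcome} is a pair in $E\times O$. Selecting $e$ reveals and collects the outcome $(e,\Phi(e))$.

\subsection{Tasks}
There are $m$ equally likely tasks. Task $i$ is a monotone submodular function $f^i:2^{E\times O}\to\mathbb{R}_{\ge0}$ with $f^i(\emptyset)=0$, evaluated on the collected outcomes. Its expectation is written $f^i_{avg}(\pi)$ under a policy $\pi$, and $f^i_{avg}(S)$ under a fixed set $S$ of items. We omit $i$ when there is one task.

\subsection{Policies}
A policy may be randomized and selects at most $k$ items. In each \emph{round} it names a batch of items and then observes their states. A fully adaptive policy may use $k$ rounds.

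\begin{definition}[Schedule]
A schedule is a sequence $\bb=(b_1,\dots,b_T)$ of positive integers with sum $k$. A policy follows $\bb$ if it uses at most $T$ rounds and selects at most $b_j$ items in round $j$. We put
\[
\Gamma(\bb)=1-\prod_{j=1}^T\Big(1-\frac1{k-j+1}\Big)^{b_j}.
\]
\end{definition}

\subsection{Problem Statement}
We compare three optimal values, each averaged over the tasks. The value $\OPT$ belongs to the best fully adaptive policy that knows the task, and we assume it is positive. The value $\COM$ belongs to the best fully adaptive policy that is common to all tasks. The value $\OPT_l$ is the optimum of \citet{tangyuan}: a common set of $l$ items is selected first, and at most $k-l$ more are selected adaptively with knowledge of the task. Let
\[
\alpha=l/k,\qquad \rho=\COM/\OPT .
\]
Our first goal is the worst-case value of $\OPT_l/\OPT$ in terms of $\alpha$ and $\rho$.

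For a single task, let $g(\bb)$ be the infimum over instances of $\max_\pi f_{avg}(\pi)/\OPT$, where $\pi$ follows $\bb$. Define $g_k(T)$ in the same way for policies that use at most $T$ rounds and choose their batch sizes adaptively. Our second goal is to evaluate these ratios.

\textbf{Remark 1:} These ratios measure the value of information, so our impossibility results allow unlimited computation. Our policies access the benchmark policy only by running it. We state them for an optimal benchmark, which need not be efficiently computable.

\section{Two-phase Simulation Policy for a Given Initial Budget}
The \emph{two-phase simulation policy} imitates a fully adaptive policy while paying for only $k-l$ of its steps.

$\bullet$ \textbf{Initialization Phase:} Apply Lemma~\ref{lem:batch} below to $\frac1m\sum_i f^i$ and the best common policy. Pad the resulting set to a set $S$ of size $l$.

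$\bullet$ \textbf{Execution Phase:} Select $S$, draw a uniformly random set $H\subseteq[k]$ of size $k-l$, and run an optimal fully adaptive policy $\pi^i$ for the incoming task $i$. Suppose its $t$-th request is $e$. If $e\in S$, report the known state. If $e\notin S$ and $t\in H$, select $e$ and report its state. Otherwise report an independent sample from the distribution of $\Phi(e)$.

The analysis needs two lemmas. The first is a standard sampling inequality \citep[cf.][]{fmv}.

\begin{lemma}\label{lem:sample}
Let $X,Y$ be sets of outcomes, and let the random set $Y'\subseteq Y$ contain each member of $Y$ with probability $q$. Then $\E f(X\cup Y')\ge(1-q)f(X)+qf(Y)$.
\end{lemma}
\emph{Proof:} Write $Y=\{a_1,a_2,\dots\}$. By submodularity,
\[
f(X\cup Y')\ge f(X)+\sum_{t:\,a_t\in Y'}f(a_t\mid X\cup\{a_1,\dots,a_{t-1}\}).
\]
The expected sum is $q(f(X\cup Y)-f(X))\ge q(f(Y)-f(X))$. $\Box$

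\begin{lemma}\label{lem:batch}
Let $\pi$ select item $e$ with probability $y_e$, and let $q\in[0,1]$. Selecting each $e$ independently with probability $qy_e$ gives expected utility at least $(1-\ee^{-q})f_{avg}(\pi)$. If $l$ is an integer with $q\sum_e y_e\le l$, some fixed set of at most $l$ items does at least as well.
\end{lemma}
\emph{Proof:} Let each item $e$ emit outcomes with fresh independent states at Poisson rate $y_e$. Let $Z_t$ be the set emitted by time $t$, and let $Y$ be the outcome set of an independent run of $\pi$. Independence of the states gives $\Pr[(e,o)\in Y]=y_e\Pr[\Phi(e)=o]$. Hence
\[
\frac{d}{dt}\E f(Z_t)=\E\sum_{a\in Y}f(a\mid Z_t)\ge f_{avg}(\pi)-\E f(Z_t),
\]
so $\E f(Z_q)\ge(1-\ee^{-q})f_{avg}(\pi)$.

Fix the outcomes of all items but $e$, and let $\varphi(j)$ be the expected utility with $j$ emissions of $e$. Submodularity gives $\varphi(j)\le\varphi(0)+j(\varphi(1)-\varphi(0))$. Replacing the Poisson count of $e$ by a Bernoulli count with the same mean therefore cannot lower the expectation. Doing this for every item proves the first claim.

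The second claim follows from pipage rounding \citep{ccpv}, applied to $S\mapsto f_{avg}(S)$. It states that, for a monotone submodular function, the expected value of an independently sampled set of expected size at most $l$ is matched or exceeded by some set of size at most $l$. $\Box$

\begin{theorem}\label{thm:initial}
Every instance satisfies $\OPT_l\ge\big(1-\alpha+\rho\alpha(1-\ee^{-\alpha})\big)\OPT$.
\end{theorem}
\emph{Proof:} Fix a task $i$. Let $X$ be the outcomes of $S$, and let $Y$ be the sequence of outcomes reported to $\pi^i$. Given $X$ and $H$, every report for an item outside $S$ is a fresh draw. Thus $(X,Y)$ is independent of $H$, and $Y$ is distributed as a real run of $\pi^i$.

We collect $X$ and the members of $Y$ whose positions lie in $H$. By Lemma~\ref{lem:sample}, the expected utility is at least $\alpha f^i_{avg}(S)+(1-\alpha)f^i_{avg}(\pi^i)$. Lemma~\ref{lem:batch} with $q=\alpha$ gives $\frac1m\sum_i f^i_{avg}(S)\ge(1-\ee^{-\alpha})\COM$. Averaging over $i$ completes the proof. $\Box$

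\section{Parallel Simulation Policy for a Given Schedule}
Consider one task, an optimal fully adaptive policy $\pi^o$, and a schedule with $b_1\ge\dots\ge b_T$. Split the schedule into $b_1$ \emph{lanes}. Lane $i$ has one slot in each of the first $T_i=|\{j:b_j\ge i\}|$ rounds. Then $\sum_iT_i=k$, and telescoping within each lane gives
\begin{equation}\label{eq:lanes}
1-\Gamma(\bb)=\prod_{i=1}^{b_1}(1-T_i/k).
\end{equation}
Call lane $i$ \emph{long} if $T_i\ge\sqrt k$. Merge the slots of all other lanes into a lane $0$ with $T_0$ slots, and discard it if $T_0<\sqrt k$. Put $\theta=k^{-1/5}$ and $q_i=(1-\theta)T_i/k$, with $q_0=0$ if lane $0$ was discarded. The \emph{parallel simulation policy} works as follows.

$\bullet$ \textbf{Initialization Phase:} Independently give each item at most one owner among the remaining lanes, choosing lane $i$ with probability $q_i$.

$\bullet$ \textbf{Execution Phase:} Each long lane runs its own copy of $\pi^o$. It selects a requested item in its next slot if it owns the item, and otherwise it reports an independent sample. Lane $0$ independently marks each item $e$ with the probability $y_e$ that $\pi^o$ selects it, and selects the marked items it owns in a fixed order. A lane stops when its slots run out.

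\begin{theorem}\label{thm:parallel}
Every nonincreasing schedule satisfies $g(\bb)\ge\Gamma(\bb)-O(k^{-1/5})$, with an absolute implied constant.
\end{theorem}
\emph{Proof:} First ignore the limits on slots. The process can be generated by giving each lane an independent realization of all states and letting the true state of an owned item be the one in its owner's realization. Let $Y_i$ be the outcomes seen by long lane $i$, and let $Y_0$ consist of the marked items with their states in lane $0$. These sets are independent of the owners.

Condition on the sets $Y_i$. Item $e$ contributes its outcome $a_i\in Y_i$, if there is one, with probability $q_i$, and these events are mutually exclusive. If the other items contribute $X$, the expected utility is $f(X)+\sum_iq_if(a_i\mid X)$. By submodularity, making the events independent cannot increase this value. Treating the items one by one, we obtain a lower bound in which each $Y_i$ is subsampled independently at rate $q_i$.

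Now apply Lemma~\ref{lem:batch} to lane $0$ and Lemma~\ref{lem:sample} to each long lane in turn. The expected utility is at least
\[
\Big(1-\ee^{-q_0}\prod_{i\text{ long}}(1-q_i)\Big)\OPT\ge\big(\Gamma(\bb)-\theta-2k^{-1/2}\big)\OPT .
\]
The inequality compares the factors with those of \eqref{eq:lanes}. Scaling by $1-\theta$ costs at most $\theta$. Discarding lane $0$ costs at most $k^{-1/2}$. Replacing $1-T_i/k$ by $\ee^{-T_i/k}$ in the short lanes costs at most $\sum(T_i/k)^2\le k^{-1/2}$.

It remains to restore the limits. The number $N_i$ of selections wanted by lane $i$ is a sum of independent Bernoulli variables with mean at most $(1-\theta)T_i$; for a long lane this holds conditionally on $Y_i$. Since $\max\{x,0\}\le(1+\theta)^x/\ln(1+\theta)$,
\[
\E\max\{N_i-T_i,0\}\le(2/\theta)\exp(-\theta^2T_i/2)\le(2/\theta)\exp(-k^{1/10}/2).
\]
Whether a selection exceeds the limit is decided before its state is drawn. Dropping it loses at most its singleton utility, whose expectation is at most $\OPT$. Summing over at most $k$ lanes gives a loss of $O(k^{-1/5})\OPT$. $\Box$

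\paragraph{When batch sizes can be chosen freely.} For a small number of rounds, a better guarantee is available by considering a large final batch.

\begin{theorem}\label{thm:free}
For $T\in[k]$ and $\tau=(T-1)/k$, we have
$g_k(T)\ge1-\min\big\{\frac1{\ee+\tau},\,(1-\tau)\ee^{-(1-\tau)}\big\}$.
\end{theorem}
\emph{Proof:} The second bound is Theorem~\ref{thm:initial} with $l=k-T+1$ and $\rho=1$. This also covers $T=1$. Let $T\ge2$, normalize $\OPT=1$, and let $V$ be the expected utility of the first $T-1$ steps of $\pi^o$.

One policy runs these steps and replaces the rest by a single batch, using Lemma~\ref{lem:batch} on the residual instance. Its loss is at most $x=(1-V)/\ee$.

For a second policy, feed $\pi^o$ sampled states during its first $T-1$ steps and make only the later selections. By subadditivity this earns at least $1-V$. Lemma~\ref{lem:batch} turns it into a batch of $k-T+1$ items worth at least $(1-1/\ee)(1-V)=(\ee-1)x$. After observing this batch, apply Lemma~\ref{lem:batch} with $q=\tau$ to $\pi^o$ on the residual instance. This gives a second batch of $T-1$ items and leaves a loss of at most $\ee^{-\tau}(1-(\ee-1)x)$.

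The smaller of the two losses is at most $1/(\ee^\tau+\ee-1)\le1/(\ee+\tau)$. $\Box$

\section{A Hard Instance of Linear Size}
We construct one instance that is hard for all schedules at once. A fully adaptive policy will walk down a tree, with each observed state choosing the next node. Suppose an outcome with $j$ collected ancestors adds $1/(k-j)$ to a quantity $z$. Then $1-\ee^{-z}$ is about $1$ on a complete path and about $1-1/\ee$ on $k$ unrelated outcomes. Moreover, an outcome from round $j$ should have at most about $j-1$ ancestors, which suggests the formula for $\Gamma$.

A separate item for each node would make $n$ exponential in $k$. We instead reuse $O(k)$ items as labels, and we count ancestors only in parts of the tree that hold a noticeable share of the collected outcomes.

\subsection{The Labelled Tree}
Let $1/\eps\ge100$ be an integer. Put $C=8/\eps$, $\gamma=\eps^3/4$, $M=1/(\eps\gamma)+2$, and
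\[
A(h)=\frac1{1-(1-\eps)h}\qquad(0\le h\le1).
\]
Then $1\le A\le1/\eps$, $0<A'\le A^2$ and $0<A''\le2AA'$. \emph{In this section, constants hidden in $O(\cdot)$ depend only on $\eps$.} Choose the other parameters in the following order.
\begin{enumerate}
\item Take $\delta>0$ sufficiently small. Fix a smooth convex function $\chi$ on $[0,\infty)$ with $\chi=0$ on $[0,\delta]$ and $\chi'=1$ on $[2\delta,\infty)$. Thus $r-2\delta\le\chi(r)\le r$.
\item Take an integer $L\ge2\max\{1,\|\chi'''\|_\infty\}/\delta$. Put $N_0=\lceil4C/\delta\rceil$ and $N=LN_0$.
\item Take $\eta>0$ sufficiently small in terms of the preceding choices.
\item Take an integer $w\ge\max\{16/\eps^6,N/\eps^3\}$, and let $k\ge\max\{L,\eps^{-3}\}$.
\end{enumerate}

Consider the complete $w$-ary tree of depth $k$. We write $u\preceq v$ if $u$ is an ancestor of $v$ or equals $v$. Nodes at the depths $\lfloor ik/L\rfloor$, $0\le i\le L$, are \emph{checkpoints}. For a checkpoint $c$ other than the root, $c^-$ is the previous checkpoint above it, and $c$ is a \emph{successor} of $c^-$.

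\begin{lemma}\label{lem:tree}
There are a set $E$ of $O(k)$ items, a set $I_v\subseteq E$ for each checkpoint, and a label $\lambda(t)\in E$ for each internal node, with the following properties.
\begin{enumerate}
\item[(a)] $I_{\mathrm{root}}=E$ and $I_c\subseteq I_{c^-}$. If $v$ is the last checkpoint with $v\preceq t$, then $\lambda(t)$ lies in $I_v$ but in no $I_c$ with $c^-=v$.
\item[(b)] Incomparable checkpoints $u,v$ satisfy $|I_u\cap I_v|\le\eta k/w$.
\item[(c)] The labels on each path from the root are distinct.
\item[(d)] Every ancestor-closed set $\cB$ of at most $Mk$ internal nodes has at least $|\cB|-\gamma k$ distinct labels.
\end{enumerate}
\end{lemma}
\emph{Proof:} Let $Q$ be a large integer depending on $M,\gamma,w$. The sets at checkpoint level $i$ will have size $\sigma_ik$, where $\sigma_L=0$ and the integers $\sigma_i$ are chosen from the bottom up. Inside a level-$i$ set $I_v$, reserve a pool of $Qk$ items. Give each of the at most $w^k$ successors an independent uniform subset of size $\sigma_{i+1}k$ of the other items. Two of them share more than $\eta k/w$ items with probability at most
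\[
2^{\sigma_{i+1}k}\big(\sigma_{i+1}/(\sigma_i-Q)\big)^{\eta k/w}.
\]
This is below $w^{-2k}$ when the constant $\sigma_i$ is large enough. Hence there is a choice in which no two successors share that many items, and (b) follows by nesting.

Now label the tree from the top down. Choose $\lambda(t)$ uniformly from the pool of the last checkpoint $v\preceq t$, excluding the labels of its ancestors. This gives (a) and (c). Expose the labels of a fixed set $\cB$ as in (d) from the top down. Each repeats an earlier label with conditional probability at most $M/(Q-1)$. More than $\gamma k$ repeats therefore occur with probability at most $2^{Mk}(M/(Q-1))^{\gamma k}$. There are at most $2^{wMk}$ nonempty choices of $\cB$, since it is determined by listing the children of its nodes in breadth-first order. For large $Q$, a union bound gives (d). $\Box$

\subsection{The Utility Function}
Every item has a uniform state in $O=[w]$. The edge from $t$ to its $o$-th child carries the outcome $(\lambda(t),o)$. For a checkpoint $v$, let $P_v$ be the set of outcomes on the path from the root to $v$, and let $R_v=I_v\times[w]$.

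We work with vectors $x\in[0,1/k]^{E\times O}$ of total mass $s\le C$, and identify a set $X$ with $\mathbf 1_X/k$. Writing $x(Y)=\sum_{a\in Y}x_a$, define
\[
r_v=x(R_v),\qquad h_v=x(P_v),\qquad p_v=h_v-h_{v^-},\qquad D_v=A(h_v)-A(h_{v^-}),
\]
with $p_v=D_v=0$ at the root. The central quantity is
\begin{equation}\label{eq:z}
z(x)=s+\sum_v\chi(r_v)D_v .
\end{equation}
All nodes in this subsection are checkpoints. Subscripts $a,a'$ on $z$, and later on $J$ and $G$, denote partial derivatives.

Lemma~\ref{lem:tree} gives $p_v\le2/L\le\delta$ and $r_{v^-}\ge r_v+p_v$. It also gives $x(R_u\cap R_v)\le\eta$ for incomparable $u,v$. Fewer than $N_0$ checkpoints on any level have $r_v>\delta/2$, since otherwise $s\ge N_0\delta/2-N_0^2\eta>C$. Together with the root, there are thus at most $N$ such checkpoints.

Call $v$ \emph{active} if it is the root or $r_v>\delta$. Ancestors of active checkpoints are active. Inactive checkpoints contribute nothing to $z$ or its derivatives. Call an outcome $a$ \emph{clean} if the active $v$ with $a\in R_v$ form a chain, and let $v_a$ be the last member of that chain. At most $N^2\eta k$ outcomes are not clean.

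Let $\cD_a=\{v\text{ active}:a\in P_v\}$. For clean $a$ we have
\begin{equation}\label{eq:chain}
v\in\cD_a\quad\Longrightarrow\quad v_a\prec v,\ \text{ and }\ t\in\cD_a\text{ whenever }v_a\prec t\preceq v .
\end{equation}
Indeed, $a\in P_c\setminus P_{c^-}$ for some $c\preceq v$, and Lemma~\ref{lem:tree}(a) forces $v_a=c^-$.

Finally, put
\[
\nu_v=\chi(r_v)-\sum_{c:\,c^-=v}\chi(r_c),\qquad \mu_v=\nu_vA'(h_v),\qquad \mu(\cD)=\sum_{v\in\cD}\mu_v .
\]
Then $\sum_v\nu_v=\chi(s)\le s$. For any numbers $d_v$ with $d_{\mathrm{root}}=0$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{v\ne\mathrm{root}}\chi(r_v)(d_v-d_{v^-})=\sum_v\nu_vd_v .
\end{equation}

\begin{lemma}\label{lem:first}
All $\nu_v$ are nonnegative, and $1\le z_a\le K_1:=1+N/\eps+C/\eps^2$ for every $a$. For $v\preceq u$ and for clean $a$,
\begin{gather}
A(h_u)\le A(h_v)+\sum_{v\prec t\prec u}\mu_t+O(\delta),\label{eq:climb}\\
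A(h_{v_a})+\mu(\cD_a)-O(\delta)\le z_a\le A(h_{v_a})+\mu(\cD_a).\label{eq:grad}
\end{gather}
\end{lemma}
\emph{Proof:} The function $r\mapsto\chi(r+\delta)$ is convex and vanishes at $0$. Hence $\chi(r+r'-\delta)\ge\chi(r)+\chi(r')$ for $r,r'\ge\delta$. Let $c$ be an active successor of $v$. Since $N\eta\le\delta$,
\[
r_v\ge r_c+p_c+\sum_{c'}(r_{c'}-\delta),
\]
where $c'$ ranges over the other active successors. It follows that
\begin{equation}\label{eq:nu}
\nu_v\ge\chi(r_c+p_c)-\chi(r_c)\ge\chi'(r_c)p_c .
\end{equation}
If $v$ has no active successor, then $\nu_v=\chi(r_v)$. Thus $\nu_v\ge0$ always, and $\nu_v\ge\chi'(r_c)p_c$ holds for inactive successors too.

Next, for $v\preceq u$,
\begin{equation}\label{eq:tel}
A(h_u)-A(h_v)-O(\delta)\le\sum_{v\prec c\preceq u}\chi'(r_c)D_c\le A(h_u)-A(h_v).
\end{equation}
To see this, take the first $c$ in the sum with $r_c<2\delta$, if there is one. All earlier terms have $\chi'=1$. The remaining $D$'s sum to $O(\delta)$, because $h_u-h_{c^-}\le p_c+r_c\le3\delta$.

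The first term of the sum in \eqref{eq:tel} is $O(\delta)$. By \eqref{eq:nu}, each other term is at most $\nu_{c^-}A'(h_c)\le\mu_{c^-}+O(\delta)\nu_{c^-}$. This proves \eqref{eq:climb}. Differentiating \eqref{eq:z} and using \eqref{eq:parts} gives
\[
z_a=1+\sum_{v:\,a\in R_v}\chi'(r_v)D_v+\mu(\cD_a).
\]
This implies $1\le z_a\le K_1$. Applying \eqref{eq:tel} from the root to $v_a$ gives \eqref{eq:grad}. $\Box$

The next lemma says that $1-\ee^{-z}$ is nearly submodular in clean directions.

\begin{lemma}\label{lem:second}
If $a$ and $a'$ are clean, then $z_{aa'}\le z_az_{a'}+O(\delta)$. For all $a,a'$ we have $z_{aa'}\le\Lambda$, where $\Lambda>0$ depends only on $\eps,\delta,\chi,L$.
\end{lemma}
\emph{Proof:} Let $\cD=\cD_a\cap\cD_{a'}$. By \eqref{eq:z} and \eqref{eq:parts},
\begin{equation}\label{eq:hess}
\begin{split}
z_{aa'}={}&\sum_{v:\,a,a'\in R_v}\chi''(r_v)D_v+\sum_{v:\,a'\in R_v}\chi'(r_v)\,\partial_aD_v\\
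&+\sum_{v:\,a\in R_v}\chi'(r_v)\,\partial_{a'}D_v+\sum_{v\in\cD}\nu_vA''(h_v).
\end{split}
\end{equation}
Each sum has at most $N$ nonzero terms, each bounded in terms of $\eps$ and $\chi$. This gives $\Lambda$.

Suppose both outcomes are clean, and let $v_0$ be the last common member of their chains. Say that $a$ \emph{precedes} $a'$ if $a'\in R_v$ for some $v\in\cD_a$. In that case \eqref{eq:chain} gives $v_0=v_a\prec v_{a'}$, and $v_{a'}\in\cD_a$. The two outcomes cannot precede each other, so we may assume that $a'$ does not precede $a$. The third sum then vanishes. Put $u=v_{a'}$ if $a$ precedes $a'$, and $u=v_0$ otherwise.

\emph{The first two sums.} By Taylor's theorem and the choice of $L$,
\[
\chi''(r_v)p_v\le\chi'(r_v+p_v)-\chi'(r_v)+\delta p_v\le\chi'(r_{v^-})-\chi'(r_v)+\delta p_v .
\]
The first sum runs over $v\preceq v_0$, where $D_v\le p_vA'(h_u)$. By telescoping, it is at most $(1-\chi'(r_{v_0})+\delta)A'(h_u)$.

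The second sum vanishes unless $a$ precedes $a'$. In that case its nonzero terms have $v_0\prec v\preceq u$, so $\chi'(r_v)\le\chi'(r_{v_0})$. The numbers $\partial_aD_v$ are nonnegative and sum to $A'(h_u)$. Hence the second sum is at most $\chi'(r_{v_0})A'(h_u)$. Together, the first two sums are at most $A(h_u)^2+O(\delta)$.

\emph{The last sum.} We claim that each $v\in\cD$ has $u\prec v$, and that $\cD$ contains every $t$ with $u\prec t\preceq v$. If $a$ precedes $a'$, this follows from \eqref{eq:chain} and $a\in P_u$. Otherwise, $v_a$ and $v_{a'}$ are both ancestors of $v$. If they differed, \eqref{eq:chain} would make one outcome precede the other. So both equal $u$, and the claim again follows from \eqref{eq:chain}.

Let $W=\mu(\cD)\le C/\eps^2$. Using $A''\le2AA'$, then \eqref{eq:climb}, and then the claim,
\[
\sum_{v\in\cD}\nu_vA''(h_v)\le2\sum_{v\in\cD}\mu_v\Big(A(h_u)+\sum_{u\prec t\prec v}\mu_t\Big)+O(\delta)\le2A(h_u)W+W^2+O(\delta).
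\]
We conclude that $z_{aa'}\le(A(h_u)+W)^2+O(\delta)$.

\emph{The first derivatives.} It suffices to show that $z_a$ and $z_{a'}$ are both at least $A(h_u)+W-O(\delta)$. For $z_{a'}$ this follows from \eqref{eq:grad}, since $u\preceq v_{a'}$. The same argument covers $z_a$ unless $a$ precedes $a'$. In that case $\cD_a$ contains the disjoint sets $\cD$ and $\{t:v_a\prec t\prec u\}$, so the bound follows from \eqref{eq:grad} and \eqref{eq:climb}. $\Box$

We now remove the error term and repair the directions that are not clean.

\begin{lemma}\label{lem:utility}
There is a monotone submodular $f:2^{E\times O}\to[0,1]$ with $f(\emptyset)=0$ such that
\begin{equation}\label{eq:sandwich}
1-\ee^{-z(X)}\le f(X)\le1-\ee^{-z(X)}+\eps|X|/k\qquad\text{whenever }|X|\le Ck .
\end{equation}
All its marginal values are at most $2/k$, and $f(P_u)\ge1-2\eps$ for every leaf $u$.
\end{lemma}
\emph{Proof:} The function $\xi(r)=\chi'(2r)$ is nondecreasing, vanishes for $r\le\delta/2$, and equals $1$ for $r\ge\delta$. Define
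\[
J=\sum_{\{u,v\}\text{ incomparable}}\xi(r_u)\xi(r_v)\,x(R_u\cap R_v),\qquad
G=1-\ee^{-z}+\eps\Big(s-\frac{s^2}{2C}\Big)-\Lambda sJ .
\]
We have $0\le J\le N^2\eta$ and $J_a\ge0$. If $a$ is not clean, then $J_a\ge1$. The only possibly negative terms of $J_{aa'}$ contain $\xi''$ and a factor $x(R_u\cap R_v)\le\eta$. Hence $J_{aa'}\ge-K_2\eta$ with $K_2=2N^2\|\xi''\|_\infty$, and
\[
G_{aa'}\le\ee^{-z}(z_{aa'}-z_az_{a'})-\Lambda(J_a+J_{a'})-\eps/C+\Lambda CK_2\eta .
\]
By Lemma~\ref{lem:second}, the first two terms total at most $O(\delta)$ if both outcomes are clean, and at most $0$ otherwise. Choosing $\delta$ and then $\eta$ small makes $G_{aa'}\le0$ on the whole domain. Taking also $\Lambda N^2\eta\le\eps/4$ gives
\begin{equation}\label{eq:G}
1-\ee^{-z}+\eps s/4\le G\le1-\ee^{-z}+\eps s .
\end{equation}

For every set $X$ of outcomes, let
\[
f(X)=\min\big(\{1\}\cup\{G(Y):Y\supseteq X,\ |Y|\le Ck\}\big).
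\]
This function is monotone. Since $z$ is increasing, \eqref{eq:G} gives \eqref{eq:sandwich} and $f(\emptyset)=0$.

To check submodularity, take sets $X,X'$. If either has value $1$, the required inequality follows from monotonicity. Otherwise their values are attained at sets $Y,Y'$, and \eqref{eq:G} shows that both have size below $Ck/2$. The box between $Y\cap Y'$ and $Y\cup Y'$ thus lies in the domain of $G$. Integrating $G_{aa'}\le0$ gives
\[
f(X)+f(X')=G(Y)+G(Y')\ge G(Y\cup Y')+G(Y\cap Y')\ge f(X\cup X')+f(X\cap X').
\]
A singleton has $z=1/k$, so all marginal values are at most $2/k$.

Finally, take $X=P_u$ for a leaf $u$. For non-root $v\preceq u$ we have $r_v\ge1-h_v$. Therefore $\chi(r_v)\ge1-h-3\delta$ for all $h\in[h_{v^-},h_v]$, and
\[
z(P_u)\ge1+\int_0^1(1-h-3\delta)A'(h)\,dh\ge\int_0^1A(h)\,dh-\frac{3\delta}\eps\ge\ln\frac1\eps-\frac{3\delta}\eps .
\]
For small $\delta$, \eqref{eq:sandwich} now gives $f(P_u)\ge1-2\eps$. $\Box$

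\subsection{Progress per Round}
Define the \emph{height} of a set of outcomes by $h(X)=\max_u|X\cap P_u|/k$, where $u$ ranges over the leaves. We show that each round adds about $1/k$ to the height. For later use, we allow a policy to select an item repeatedly, receiving a fresh state each time.

One item can label exponentially many nodes. The next lemma decides which node a selection refers to before its state is seen.

\begin{lemma}\label{lem:decode}
Consider any run with at most $k/\eps$ selections. Before the states of each round are revealed, one can assign some of its selections to nodes labelled by the selected items, so that the following holds. For every leaf $u$, all but at most $2\gamma k$ nodes $t\prec u$ have every selection of $\lambda(t)$ assigned to $t$.
\end{lemma}
\emph{Proof:} Let $S_j$ be the items selected in the first $j$ rounds. Maintain an ancestor-closed set $\cB$ of internal nodes, initially empty. An \emph{extension} is a nonempty downward path of internal nodes outside $\cB$ whose addition keeps $\cB$ ancestor-closed. In round $j$, repeatedly add an extension in which at least a $\gamma$ fraction of the nodes have labels in $S_j$, until none exists. Then assign each selection of the round to the earliest inserted node with its label, if there is one.

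As long as $|\cB|\le Mk$, Lemma~\ref{lem:tree}(d) shows that at most $k/\eps+\gamma k$ nodes of $\cB$ have selected labels. At least $\gamma|\cB|$ nodes do, so $|\cB|\le(M-1)k$. An extension has at most $k$ nodes, so this bound holds throughout by induction. In particular, at most $\gamma k$ inserted nodes repeat an earlier label.

Fix $u$. Cut its path into segments according to the round in which the nodes enter $\cB$. Nodes that never enter are treated as entering one round after the last. A nonempty segment of round $j$ was an available extension at the end of round $j-1$. Hence less than a $\gamma$ fraction of its nodes have labels in $S_{j-1}$. Altogether, at most $\gamma k$ nodes on the path have their label selected in a round before they enter. Excluding these nodes and the nodes with repeated labels proves the lemma. $\Box$

\begin{lemma}\label{lem:height}
Let a policy make at most $k$ selections, and let $X_j$ be its outcomes after $j$ rounds. There is a random variable $\zeta\ge0$ with $\E\zeta\le\eps^3$ such that $h(X_j)\le j/k+\zeta$ for all $j$.
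\end{lemma}
\emph{Proof:} Use the assignment of Lemma~\ref{lem:decode}. A selection that is assigned to $t$ and has state $o$ \emph{realizes} the edge from $t$ to its $o$-th child.

Consider a round with $b$ selections, and let $\kappa(t)$ count those assigned to $t$ or its descendants. Call an edge $(t,t')$ \emph{heavy} if $\kappa(t')>\kappa(t)/\sqrt w$. At most $\sqrt w$ edges leaving a node are heavy. Each selection therefore realizes a heavy edge with probability at most $1/\sqrt w$.

Look at the edges of one root-to-leaf path that are realized in this round. Suppose that $d$ of them, not counting the deepest, are not heavy. Along the path, $\kappa$ is nonincreasing and drops by a factor of at least $\sqrt w$ across each of these $d$ edges. It is still at least $1$ at the start of the deepest realized edge. Thus $b\ge w^{d/2}\ge d\sqrt w$. The round therefore realizes at most $1+b/\sqrt w$ edges of the path that are not heavy.

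Let $B$ be the total number of selections that realize a heavy edge in their round. Lemma~\ref{lem:decode} gives $kh(X_j)\le2\gamma k+j+k/\sqrt w+B$. Take $\zeta=2\gamma+1/\sqrt w+B/k$. Then $\E\zeta\le2\gamma+2/\sqrt w\le\eps^3$. $\Box$

We can now bound the utility of every policy.

\begin{theorem}\label{thm:hard}
The instance has $O(k)$ items, $O(1)$ states, and $1-2\eps\le\OPT\le1$. Let a policy $\pi$ make at most $k$ selections, with $b_j\ge1$ of them in round $j$. The batch sizes may depend on past observations, and selections may be repeated. Then
\begin{equation}\label{eq:hard}
f_{avg}(\pi)\le\E\Big[1-\exp\Big(-\sum_j\frac{b_j}{k-j+1}\Big)\Big]+5\eps .
\end{equation}
\end{theorem}
\emph{Proof:} The policy that walks down the tree collects $P_u$ for some leaf $u$. Hence $\OPT\ge1-2\eps$.

For the upper bound, reveal the outcomes of $\pi$ one at a time. Raise the coordinate of each new outcome $a$ from $0$ to $1/k$ and integrate $z_a$. The active set only grows, so an outcome that is not clean at some moment is not clean at the end. Such outcomes contribute at most $N^2\eta K_1\le\eps$ to $z$. For every other outcome of round $j$, \eqref{eq:grad} gives
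\[
z_a\le A(h(X_j))+\mu(\cD_a).
\]

Since $s\le1$, the second term is at most $\eps^{-2}$. It vanishes unless $a\in P_v$ for one of the at most $N$ checkpoints that are active once $a$ is added. These checkpoints are the same for every new outcome of the selected item, because $R_v=I_v\times[w]$. Each $P_v$ contains at most one outcome of that item. The term is therefore nonzero with probability at most $N/w$, and its total expected contribution is at most $N/(w\eps^2)\le\eps$.

For the first term, $A$ is increasing and $\eps^{-2}$-Lipschitz. By Lemma~\ref{lem:height},
\[
A(h(X_j))\le A\Big(\frac{j-1}k\Big)+\frac{\zeta+1/k}{\eps^2}\le\frac k{k-j+1}+\frac{\zeta+1/k}{\eps^2}.
\]
Thus the final value of $z$ is at most $\sum_jb_j/(k-j+1)$ plus a nonnegative error of expectation at most $4\eps$. The function $1-\ee^{-z}$ is increasing and $1$-Lipschitz for $z\ge0$, so \eqref{eq:sandwich} gives \eqref{eq:hard}. $\Box$

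\section{Performance Limits}
Combining the policies with the hard instance gives our main theorem.

\begin{theorem}\label{thm:main}
For every $\eps_0>0$ there is a constant $K$ such that the following statements hold for all $k\ge K$.
\begin{enumerate}
\item[(i)] Every nonincreasing schedule of total size $k$ satisfies $|g(\bb)-\Gamma(\bb)|\le\eps_0$.
\item[(ii)] For each $\rho_0\in[0,1]$ there is an instance with $|\rho-\rho_0|\le\eps_0$ in which, for all $l\in\{0,\dots,k\}$,
\[
0\le\frac{\OPT_l}{\OPT}-\big(1-\alpha+\rho\alpha(1-\ee^{-\alpha})\big)\le\eps_0 .
\]
\item[(iii)] For $T\in[k]$ and $\tau=(T-1)/k$,
\[
1-\frac1\ee+\frac\tau{11}\le g_k(T)\le1-\frac1\ee+\frac\tau\ee+\eps_0 .
\]
\end{enumerate}
The upper bounds hold on instances with at most $Kk$ items, $K$ states and $K$ tasks.
\end{theorem}
\emph{Proof:} Use Theorem~\ref{thm:hard} with $\eps$ much smaller than $\eps_0$. In this proof, constants hidden in $O(\cdot)$ are absolute.

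(i) Since $1-x\le\ee^{-x}$, inequality \eqref{eq:hard} gives $g(\bb)\le(\Gamma(\bb)+5\eps)/(1-2\eps)$. Theorem~\ref{thm:parallel} gives the other direction.

(ii) The lower bound is Theorem~\ref{thm:initial}. For the upper bound, note that the schedule $(l,1,\dots,1)$ has
\[
\exp\Big(-\sum_j\frac{b_j}{k-j+1}\Big)\ge\ee^{-\alpha}\prod_{i=l}^{k-1}\Big(1-\frac1i\Big)\ge\alpha\ee^{-\alpha}-\frac1k .
\]
A two-phase policy thus earns at most $1-\alpha\ee^{-\alpha}+6\eps$ from $f$. This is also true for $l=0$, since $f\le1$.

Take $m=1/\eps$ tasks and $m$ copies of $E$, with all states independent. For a set $X$ of outcomes, let $\bar X$ be the set obtained by forgetting the copy indices. Let $X^i$ be the part of $X$ in copy $i$. The functions
\[
f^i(X)=\rho_0f(\bar X)+(1-\rho_0)|X^i|/k
\]
are monotone and submodular. Walking down the tree in copy $i$ shows that $1-2\eps\le\OPT\le1$. A common policy earns at most $1/m$ on average from the second term, so $\rho_0(1-2\eps)\le\COM\le\rho_0+\eps$. Hence $\rho=\rho_0+O(\eps)$.

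Selecting several copies of an item amounts to repeated selection, which Theorem~\ref{thm:hard} allows. A common initial set has on average $l/m$ items in the copy of the incoming task. Therefore
\[
\OPT_l\le\rho_0(1-\alpha\ee^{-\alpha}+6\eps)+(1-\rho_0)(1-\alpha+\eps)=1-\alpha+\rho\alpha(1-\ee^{-\alpha})+O(\eps).
\]

(iii) The lower bound follows from Theorem~\ref{thm:free} and $\ee(\ee+1)<11$. For the upper bound, consider a run with $T'\le T$ nonempty rounds. The weights $1/(k-j+1)$ increase with $j$, so
\[
\sum_j\frac{b_j}{k-j+1}\le\sum_{j<T'}\frac1{k-j+1}+1\le\ln\frac k{k-T'+1}+1 .
\]
Now \eqref{eq:hard} gives $f_{avg}(\pi)\le1-(1-\tau)/\ee+5\eps$. $\Box$

\paragraph{Items with two states.} A linear number of rounds is needed even when each item simply succeeds or fails and the utility depends only on the successful items.

\begin{theorem}\label{thm:binary}
For every $\eps_0>0$ there are a constant $c>0$ and two-state instances with arbitrarily large $n$ on which every policy with at most $cn$ rounds earns at most $(1-1/\ee+\eps_0)\OPT$.
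\end{theorem}
\emph{Proof:} Take the hard instance with tree depth $k$ and with $\eps$ much smaller than $\eps_0$. Turn each outcome $(e,o)$ into an item that succeeds independently with probability $\eps$. The budget is now $k/\eps$, and the utility is $f(X)$, where $X$ is the set of successful selections. The number of items is at most a constant times $k$.

A sequential policy can walk $\lfloor(1-\eps)k\rfloor$ steps down the tree. At node $t$ it tries $(\lambda(t),1),(\lambda(t),2),\dots$ until one succeeds, and then moves to that child. If all fail, it moves to any child. By Chebyshev's inequality, the walk exceeds the budget with probability at most $1/(\eps^2k)\le\eps$. The expected number of steps at which all trials fail is at most $k(1-\eps)^w\le\eps k$. Each missing outcome of the path costs at most $2/k$, so $\OPT\ge1-8\eps$.

Now consider a policy with at most $T$ rounds and batch sizes $b_j$. Apply Lemma~\ref{lem:decode}, treating a trial of $(e,o)$ as a selection of $e$. If the trial is assigned to $t$, associate it with the $o$-th edge leaving $t$. For a leaf $u$, let $d_j(u)$ count the trials of round $j$ associated with edges on its path, and let $d^+_j(u)$ count the successful ones. No item is tried twice, so $\sum_jd_j(u)\le k$.

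Condition on the past and on the batch of round $j$. The set of trials counted by $d_j(u)$ is determined by its deepest edge, so there are at most $b_j+1$ such sets. Each satisfies $\E\exp(d^+_j(u)-2\eps d_j(u))\le1$, because $1+(\ee-1)\eps\le\ee^{2\eps}$. By Jensen's inequality,
\[
\E\max_u\big(d^+_j(u)-2\eps d_j(u)\big)\le\ln(1+b_j).
\]
Summing over the rounds and using concavity of the logarithm, we obtain
\[
\E h(X)\le2\gamma+2\eps+\frac Tk\ln\Big(1+\frac k{\eps T}\Big)\le4\eps ,
\]
provided that $T/k$ is below a small constant depending on $\eps$.

Let $X'$ consist of the first $k$ successes, or all of them if there are fewer. The number of successes is dominated by a binomial variable with mean $k$, so $\E|X\setminus X'|\le\sqrt k$. By \eqref{eq:parts},
\[
z(X')=s+\sum_v\nu_v(A(h_v)-1)\le A(h(X)).
\]
The derivative of $1-\ee^{-A(h)}$ is at most $A^2\ee^{-A}<1$. Hence \eqref{eq:sandwich} gives
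\[
\E f(X)\le1-1/\ee+\E h(X)+\eps+2/\sqrt k\le1-1/\ee+6\eps .
\]
Dividing by $\OPT\ge1-8\eps$ proves the theorem. $\Box$

\section{Conclusion}
For monotone submodular utilities of independent items, we determined the worst-case cost of an initial set of any size and of every nonincreasing batch schedule, as $k$ grows. Both optimal ratios are attained by simulating a fully adaptive policy on a mixture of real and sampled states. The matching instances have a linear number of items, and they show that a sublinear number of rounds cannot improve the one-round guarantee by a constant.

Two questions remain open. When batch sizes are free, we determined the gain over $1-1/\ee$ only up to a constant factor. Also, our hard utility has large constants and is defined through an exponentially large tree, and we do not know whether coverage functions of polynomial size also require linearly many rounds.

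\begin{thebibliography}{99}\small
\bibitem[Adibi et~al.(2020)]{adibi} Adibi A, Mokhtari A, Hassani H (2020) Submodular meta-learning. \emph{NeurIPS}. arXiv:2007.05852.
\bibitem[Agarwal et~al.(2019)]{aak} Agarwal A, Assadi S, Khanna S (2019) Stochastic submodular cover with limited adaptivity. \emph{SODA}.
\bibitem[Asadpour and Nazerzadeh(2016)]{an} Asadpour A, Nazerzadeh H (2016) Maximizing stochastic monotone submodular functions. \emph{Management Science} 62(8). arXiv:0908.2788.
\bibitem[Balcan and Harvey(2011)]{bh} Balcan MF, Harvey NJA (2011) Learning submodular functions. \emph{STOC}.
\bibitem[Barak and Talgam-Cohen(2026)]{bt} Barak Z, Talgam-Cohen I (2026) Stochastic knapsack: Semi-adaptivity gaps and improved approximation. arXiv:2602.24042.
\bibitem[Bradac et~al.(2019)]{bsz} Bradac D, Singla S, Zuzic G (2019) (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461.
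\bibitem[Braverman and Efremenko(2014)]{be} Braverman M, Efremenko K (2014) List and unique coding for interactive communication in the presence of adversarial noise. \emph{FOCS}.
\bibitem[Calinescu et~al.(2011)]{ccpv} Calinescu G, Chekuri C, P\'al M, Vondr\'ak J (2011) Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing} 40(6).
\bibitem[Chen and Krause(2013)]{ck} Chen Y, Krause A (2013) Near-optimal batch mode active learning and adaptive submodular optimization. \emph{ICML}.
\bibitem[Dobzinski and Vondr\'ak(2013)]{dv} Dobzinski S, Vondr\'ak J (2013) Communication complexity of combinatorial auctions with submodular valuations. \emph{SODA}.
\bibitem[Esfandiari et~al.(2021)]{ekm} Esfandiari H, Karbasi A, Mirrokni V (2021) Adaptivity in adaptive submodularity. \emph{COLT}. arXiv:1911.03620.
\bibitem[Feige et~al.(2011)]{fmv} Feige U, Mirrokni VS, Vondr\'ak J (2011) Maximizing non-monotone submodular functions. \emph{SIAM Journal on Computing} 40(4).
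\bibitem[Ghuge et~al.(2021)]{ggn} Ghuge R, Gupta A, Nagarajan V (2021) The power of adaptivity for stochastic submodular cover. \emph{ICML}. arXiv:2106.16115.
\bibitem[Golovin and Krause(2011)]{gk} Golovin D, Krause A (2011) Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{Journal of Artificial Intelligence Research} 42.
\bibitem[Gupta et~al.(2017)]{gns} Gupta A, Nagarajan V, Singla S (2017) Adaptivity gaps for stochastic probing: Submodular and XOS functions. \emph{SODA}.
\bibitem[Schulman(1996)]{schulman} Schulman LJ (1996) Coding for interactive communication. \emph{IEEE Transactions on Information Theory} 42(6).
\bibitem[Tang and Yuan(2020)]{tangyuan} Tang S, Yuan J (2020) Adaptive submodular meta-learning. arXiv:2012.06070.
\bibitem[Tang and Yuan(2021)]{partial} Tang S, Yuan J (2021) Partial-adaptive submodular maximization. arXiv:2111.00986.
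\bibitem[Vondr\'ak(2013)]{vondrak} Vondr\'ak J (2013) Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing} 42(1).
\end{thebibliography}

\end{document}
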